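# A Nearly Optimal Composition Theorem for Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a class $\mathcal C$ be learnable with $q$ equivalence queries from a hypothesis class of constant dual VC-dimension $v$. We show that all functions $f(g_1,\dots,g_m)$, with $g_i\in\mathcal C$ and $f$ arbitrary, are learnable in polynomial time with $O(q\,m^v\log m)$ queries. Earlier composition theorems raise both $q$ and $m$ to a power that grows with the dimension.

More generally, $v$ can be replaced by any $\beta>1$ such that $r$ hypotheses cut the domain into $O(r^\beta)$ cells. In this form the theorem is nearly optimal. Under standard cryptographic assumptions, for every integer $\beta\ge2$, polynomial-time learners may need $\Omega(q\,m^{\beta-\varepsilon})$ queries.

The same method learns any function of $m$ halfspaces over $\{0,\dots,n\}^d$ with $O(m)^d\log n$ queries, in time $(md)^{O(d)}(\log n)^{O(1)}$.

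## 1 Introduction

In exact learning from equivalence queries [A88], or equivalently in on-line learning [L88], a learner is charged for its running time and for the counterexamples it receives. A composition theorem turns a learner for a class $\mathcal C$ into a learner for the class $\mathcal C^m$ of all functions $f(g_1,\dots,g_m)$, where $g_i\in\mathcal C$ and $f$ is any boolean function. The motivating example is the class of geometric objects bounded by $m$ hyperplanes or algebraic surfaces.

Suppose that the given learner asks $q$ queries from a class $\mathcal H$ of VC-dimension $u$ and dual VC-dimension $v$. Ben-David, Bshouty and Kushilevitz [BBK97] proved that if this learner stores only $k_1$ examples and $k_2$ bits, then $\mathcal C^m$ is learnable with
$$(2qm+1)^{k_1v+1}\,2^{k_2v}$$
queries. For halfspaces over $\{0,\dots,n\}^d$, the resulting exponents of $m$ and $\log n$ are of order $d^3$ and $d^4$.

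Bshouty [B98] removed the space restriction, and to our knowledge his is the strongest general theorem so far. Running the learner on all feasible labelings of the stored examples, and tabulating the target on the cells of the resulting hypotheses, costs $(qm)^{O(uv)}$ queries. (This count is ours and is not a quotation of the bound in [B98].) Bshouty and Mazzawi [BM06] treat the case in which the outer function comes from an attribute-efficiently learnable class.

If running time is ignored, the question concerns the Littlestone dimension of a composed class [ABMS20, GGKM21]. The counting argument of [GGKM21] then gives $O(m^v+qm\log m)$ queries.

This paper determines the worst-case cost of composition in polynomial time, up to a factor $m^{\varepsilon}$ and under cryptographic assumptions. All the upper bounds are unconditional and deterministic.

* **Composition.** With no space restriction, $q\cdot O(m)^v\log m$ queries suffice. If $r$ hypotheses always form $O(r^\beta)$ cells, then $O(q\,m^\beta\log m)$ queries suffice.
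* **Optimality.** Assume that local pseudorandom generators and perfectly binding commitments exist. Then for every integer $\beta\ge2$, polynomial-time learners may need $\Omega(q\,m^{\beta-\varepsilon})$ queries. In particular, the additive bound above cannot be attained efficiently.
* **Geometry.** Functions of $m$ surfaces of fixed degree in fixed dimension $d$ are learnable with $O(m^d\log n)$ queries. The exponent of $\log n$ in the running time is an absolute constant. For hyperplanes in fixed dimension, a similar query bound can also be obtained by cutting the target into simplices and learning their union, in the manner of [MW98, BM06]. Our proof needs no such decomposition. The recent algorithm of [APS26] concerns a different regime: PAC learning of few halfspaces in high dimension.
* **Arbitrary hypotheses.** If consistency with $\mathcal C$ can be tested efficiently, only $\mathcal C$ needs to have bounded dimension. The hypotheses of the given learner may be arbitrary.

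Several ingredients are borrowed. The use of two similar points with different labels comes from [BBK97], and the enumeration of labelings by Sauer's lemma from [B98]. Separating oppositely labeled pairs is also the basis of the boosting algorithm of [AGHM23]. The weight doubling is that of Winnow [L88], and it is combined with a packing bound as in the construction of spanning trees with low crossing number [CW89]. Weighted copies of a learner that guess labels appear in [AL99, BPS09].

The saving comes from replacing the table of cells by a nearest-neighbor rule in a slowly changing metric. The learner then pays for about $m^v$ points, however many hypotheses it holds, and it pays only once for every $m$ weight updates.

**Organization:** Section 2 collects definitions and known facts. Section 3 proves the composition theorem, and Section 4 treats geometric classes. Section 5 proves the lower bound. Section 6 extends the theorem to arbitrary hypotheses.

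## 2 Preliminaries

Domains are finite, logarithms are to base 2, and $m\ge2$.

### 2.1 Dual Class and Packing Numbers

Let $\mathcal H\subseteq\{0,1\}^X$. Its dual class $\mathcal H^\perp$ consists of the maps $h\mapsto h(x)$ for $x\in X$. Throughout, $u\ge1$ and $v\ge1$ are upper bounds on the VC-dimensions of $\mathcal H$ and $\mathcal H^\perp$. One can always take $u<2^{v+1}$ [As83]. By Sauer's lemma, $\mathcal H$ induces at most $(t+1)^u$ labelings on $t$ points.

Let $\Pi_{\mathcal H}(r)$ be the maximum, over $h_1,\dots,h_r\in\mathcal H$, of the number of distinct vectors $(h_1(x),\dots,h_r(x))$. This is the largest number of *cells* that $r$ hypotheses can form. A polynomial bound on $\Pi_{\mathcal H}$ bounds both dimensions by constants.

A function $h$ *separates* $x$ and $y$ if $h(x)\ne h(y)$. For a nonzero measure $\mu$ on $\mathcal H$, put
$$\rho_\mu(x,y)=\frac{\mu(\{h: h\text{ separates }x\text{ and }y\})}{\mu(\mathcal H)}.$$
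Let $P_{\mathcal H}(\varepsilon)$ be the maximum, over all $\mu$, of the size of a set of points whose pairwise $\rho_\mu$-distances exceed $\varepsilon$. We use Haussler's packing lemma, applied to the dual class.

**Claim 1** ([H95]; for (b) see [M99, Lemma 5.14]) *Let $0<\varepsilon<1$.*

*(a) $P_{\mathcal H}(\varepsilon)\le e(v+1)(2e/\varepsilon)^v$.*

*(b) If $\beta>1$ and $\Pi_{\mathcal H}(r)\le cr^\beta$ for all $r\ge1$, then $P_{\mathcal H}(\varepsilon)\le c'\varepsilon^{-\beta}$, where $c'$ depends only on $c$ and $\beta$.*

The lemma is often stated for the counting measure. The version above follows by approximating $\mu$ with rational weights and repeating elements.

### 2.2 The Learning Model

The learner repeatedly proposes a hypothesis. It receives either YES, and stops, or a point at which the hypothesis differs from the target. A class is *learnable by $\mathcal H$* if all the hypotheses lie in $\mathcal H$. We write $\mathcal C^\star=\bigcup_m\mathcal C^m$.

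The given learner $ALG$ for $\mathcal C$ is deterministic and asks at most $q$ queries. Let $B$ bound the length of a point, the time $ALG$ takes between queries, and the time needed to evaluate one of its hypotheses.

We will sometimes give $ALG$ counterexamples that fit no target in $\mathcal C$. As in [BBK97], a learner by $\mathcal H$ names only functions of $\mathcal H$, whatever its input. A run *fails* if it receives more than $q$ counterexamples or does not produce its next hypothesis in time $B$. A run whose counterexamples are all labeled by one $g\in\mathcal C$ never fails.

Our time bounds also bound the time needed to evaluate our hypotheses.

### 2.3 Halfspaces and Algebraic Surfaces

Let $X=\{0,\dots,n\}^d$ with $d,n\ge2$. For $k\ge1$, let $\phi(x)$ be the vector of the $D=\binom{d+k}{k}$ monomials of total degree at most $k$. A vector $a\in\mathbb R^D$ defines the *degree-$k$ concept* $g_a$, which equals 1 exactly when $a\cdot\phi(x)\ge0$. Halfspaces are the case $k=1$.

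Raising the constant term slightly keeps $g_a$ unchanged and moves its surface off the grid. Since $r$ hyperplanes cut $\mathbb R^{D-1}$ into at most $\sum_{i<D}\binom ri$ open cells, the class has dual VC-dimension at most $D-1$. For fixed $d$ and $k$, Warren's theorem [W68] says that $r$ polynomials have $O(r^d)$ strict sign patterns. Hence $\Pi(r)=O(r^d)$.

## 3 The Composition Theorem

From now on,
$$\delta=\frac1{8m},\qquad P=P_{\mathcal H}\Big(\frac1{16m}\Big).$$

**Theorem 1** *If $\mathcal C$ is learnable by $\mathcal H$ with $q$ equivalence queries, then $\mathcal C^m$ is learnable by $\mathcal H^\star$ with at most*
$$4q\,(P+m)\log(16m)$$
*equivalence queries. The algorithm is deterministic and runs in time $(qm)^{O(u+v)}\,\mathrm{poly}(B)$.*

**Proof:** Let $F=f(g_1,\dots,g_m)$ be the target. We first describe the idea.

The algorithm keeps weighted copies of $ALG$. Their hypotheses define a distance, and each point is given the label of the nearest stored example. A counterexample that is far from all stored examples is stored, and the packing lemma limits how often this happens. Any other counterexample yields two close points with different labels. Some $g_i$ separates these points, although the copies that separate them have little weight. We double the weights of those copies.

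Formally, the algorithm keeps a set $Z$ of labeled examples and a set $A$ of points. A *copy* consists of a labeling $\sigma:A\to\{0,1\}$, a run of $ALG$ whose current hypothesis $h_\sigma$ agrees with $\sigma$, and a weight $w_\sigma$.

1. Set $Z=A=\emptyset$. Create one copy, with a fresh run and weight 1.
2. Let $\mu(h)$ be the total weight of the copies whose hypothesis is $h$. Let $\hat F(x)$ be the label of the point of $Z$ that is $\rho_\mu$-nearest to $x$. Ties go to the oldest point, and $\hat F=0$ if $Z$ is empty.
3. Ask $EQ(\hat F)$, and halt if the answer is YES. Otherwise let $z$ be the counterexample, and let $z'\in Z$ be the point that determined $\hat F(z)$.
4. If $Z$ is empty or $\rho_\mu(z,z')\ge\delta$, call $z$ *remote*, add it to $Z$ with its label, and go to 2.
5. Otherwise call $(z,z')$ a *conflict* and add $z,z'$ to $A$. Replace each copy $\sigma$ by its at most four extensions to the new $A$, as follows.
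   * (a) The extension that agrees with $h_\sigma$ keeps the run. Its weight is $2w_\sigma$ if $h_\sigma$ separates $z$ and $z'$, and $w_\sigma$ otherwise.
   * (b) Every other extension $\sigma'$ gets weight $\delta w_\sigma$ and a duplicate of the run. While its hypothesis disagrees with $\sigma'$ at a point of $A$, give the run that point as a counterexample. Discard $\sigma'$ if the run fails.
6. Go to 2.

The value $\hat F(x)$ depends on $x$ only through the values $h_\sigma(x)$, so $\hat F\in\mathcal H^\star$. The first two claims control the remote counterexamples.

**Claim 2** *Let $\mu_1\le\dots\le\mu_r$ be measures on $\mathcal H$ with $\mu_r(\mathcal H)<2\mu_1(\mathcal H)$. If points $z_1,\dots,z_r$ satisfy $\rho_{\mu_t}(z_s,z_t)\ge\delta$ for all $s<t$, then $r\le P$.*

**Proof:** For $s<t$, the set of functions that separate $z_s$ and $z_t$ has $\mu_t$-measure at least $\delta\mu_t(\mathcal H)>\frac\delta2\mu_r(\mathcal H)$. Its $\mu_r$-measure is no smaller. So all pairwise $\rho_{\mu_r}$-distances exceed $\delta/2=1/(16m)$. $\square$

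For $j\ge0$, let *phase $j$* consist of the queries asked when the number of earlier conflicts lies in $[jm,(j+1)m)$.

**Claim 3** *The measure $\mu$ never decreases, and a conflict multiplies $\mu(\mathcal H)$ by at most $1+\frac1{2m}$. Every phase has at most $P$ remote counterexamples.*

**Proof:** Step 5(a) keeps every hypothesis with at least its former weight. It adds less than $\delta\mu(\mathcal H)$, because $\rho_\mu(z,z')<\delta$. Step 5(b) adds at most $3\delta\mu(\mathcal H)$. This proves the first sentence.

Within a phase, the total weight therefore grows by a factor of at most $e^{1/2}<2$. When a remote counterexample arrives, it has distance at least $\delta$ from all earlier remote counterexamples. Now apply Claim 2. $\square$

The next claim bounds the number of conflicts.

**Claim 4** *The number $R$ of conflicts never exceeds $3.6\,mq\log(16m)$.*

**Proof:** In a conflict, $F(z')=\hat F(z)\ne F(z)$, so one of $g_1,\dots,g_m$ separates $z$ and $z'$. After $R$ conflicts, some $g_i$ has separated at least $R/m$ of them.

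Follow the copy whose labeling is $g_i|_A$. Its run receives only counterexamples labeled by $g_i$, so it is never discarded. Suppose it passes through Step 5(b) exactly $b$ times. Each such passage uses a counterexample, so $b\le q$. At every other conflict that $g_i$ separates, its weight is doubled. Its weight is therefore at least
$$2^{R/m-b}\delta^b\ \ge\ 2^{R/m}(16m)^{-q}.$$
By Claim 3 the total weight is at most $e^{R/(2m)}$. Hence
$$\frac Rm\Big(1-\frac{\log e}{2}\Big)\le q\log(16m),$$
and $1-\frac12\log e>1/3.6$. $\square$

There are at most $R/m+1$ phases. The number of queries is thus at most
$$R+P\Big(\frac Rm+1\Big)+1\ \le\ (P+m)\Big(\frac Rm+1\Big).\tag{1}$$
By Claim 4, this is at most $4q(P+m)\log(16m)$.

It remains to bound the time. Distinct copies carry distinct labelings of $A$, and each labeling is realized in $\mathcal H$. Since $|A|\le2R$, there are at most $(2R+1)^u=(qm)^{O(u)}$ copies. Their weights have $O(R\log m)$ bits. By Claim 1(a), the number of queries and $|Z|$ are at most $q\,m^{O(v)}$. Each step, and each evaluation of $\hat F$, takes time polynomial in these quantities and $B$. $\square$

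**Remark:** The algorithm need not know $m$. It tries $m=2,4,8,\dots$, and restarts whenever the bound of Claim 4 is exceeded. Claim 3 holds for every target, so (1) also bounds the cost of the unsuccessful attempts.

Combining this with Claim 1 and summing a geometric series gives the following.

**Corollary 2** *Under the assumption of Theorem 1, $\mathcal C^\star$ is learnable by $\mathcal H^\star$ with at most $q\,(cm)^v\log m$ queries on targets in $\mathcal C^m$, where $c$ is an absolute constant. If $\Pi_{\mathcal H}(r)=O(r^\beta)$ for a constant $\beta>1$, then the number of queries is $O(q\,m^\beta\log m)$ and the time is $\mathrm{poly}(q,m,B)$.*

Every deterministic learner needs at least $\Pi_{\mathcal C}(m)$ queries, since $\mathcal C^m$ shatters a set containing one point from each cell of $m$ concepts. So if $\Pi_{\mathcal C}$ and $\Pi_{\mathcal H}$ both have order $r^\beta$, the exponent of $m$ is optimal without any assumption.

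## 4 Learning Functions of Halfspaces and Surfaces

Let $\mathcal C=\mathcal H$ be the class of degree-$k$ concepts over $\{0,\dots,n\}^d$. Here we improve on a direct use of Theorem 1 in two ways.

First, we replace the copies of $ALG$ by a density on the coefficient vectors, in the spirit of the virtual weights of [MW98]. This removes the factor $\log m$. Second, we store only a short summary of the conflicts, using the merge-and-reduce method [M95]. This makes the exponent of $\log n$ in the running time independent of the dimension. The hypotheses in this section are programs that compute volumes.

The first claim shows that every concept has noticeable volume. Put
$$U=n^k,\qquad \Lambda=D!\,U^D,\qquad L=\big\lceil D\log\big(DU(\Lambda+1)\big)\big\rceil=O\big(D^2\log(Dn^k)\big).$$

**Claim 5** *For every $g\in\mathcal C$, the vectors $a$ with $g_a=g$ fill at least a $2^{-L}$ fraction of $[-1,1]^D$.*

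**Proof:** Consider the inequalities $a\cdot\phi(x)\ge1$ for $g(x)=1$, and $a\cdot\phi(x)\le-1$ for $g(x)=0$. They are feasible: move the surface off the grid and rescale. Their coefficients are integers of absolute value at most $U$. By Cramer's rule, applied to a minimal face of the feasible region, there is a solution with $\|a\|_\infty\le\Lambda$.

Every $a'$ with $\|a'-a\|_\infty<1/(DU)$ also defines $g$. Dividing by $\Lambda+1$ maps this small cube into $[-1,1]^D$, where its relative volume is $(DU(\Lambda+1))^{-D}$. $\square$

Let $J=\lceil\log(2mL)\rceil$ and $\gamma=1/(16mJ)$. Let $s$ be the least positive multiple of $m$ such that
$$2(4s+1)^De^{-2\gamma^2s}<1.$$
Then $s=\mathrm{poly}(m,D,J)$. For a list $E$ of pairs of points, let $\mathrm{sep}_E(a)$ be the number of its pairs that $g_a$ separates.

**Claim 6** *Every list $E$ of $2s$ pairs has a sublist $E'$ of $s$ pairs such that $|2\,\mathrm{sep}_{E'}(a)-\mathrm{sep}_E(a)|\le2\gamma s$ for almost every $a$. It can be found deterministically in time $(sD)^{O(D)}(\log n)^{O(1)}$.*

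**Proof:** The hyperplanes $a\cdot\phi(x)=0$, for the points $x$ occurring in $E$, form at most $(4s+1)^D$ open cells. Both counts are constant on each cell.

Split $E$ into $s$ groups of two pairs, and keep one pair from each group at random. On a fixed cell, $2\,\mathrm{sep}_{E'}-\mathrm{sep}_E$ is a sum of at most $s$ independent uniform signs. By Hoeffding's inequality, its absolute value exceeds $2\gamma s$ with probability at most $2e^{-2\gamma^2s}$. So the expected number of bad cells is less than 1.

Given any partial choice, this expectation is a sum of binomial tail probabilities and can be computed exactly. Enumerate the cells, and fix the choices one at a time without increasing the expectation. $\square$

The algorithm keeps lists $E_0,\dots,E_J$, initially empty. It uses Steps 2–4 of Section 3 for prediction and for remote counterexamples, with two changes.

1. **The measure.** Let $\psi(a)=\sum_j2^j\,\mathrm{sep}_{E_j}(a)$. Give $[-1,1]^D$ the density $2^{\psi(a)}$ with respect to normalized volume. Let $\mu$ be the image of this measure under $a\mapsto g_a$.
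2. **The update at a conflict.** Append $(z,z')$ to $E_0$. Then, for $j=0,1,\dots$, if $E_j$ has $2s$ pairs, *thin* it: append the sublist given by Claim 6 to $E_{j+1}$, and empty $E_j$.

**Claim 7** *There are fewer than $2mL$ conflicts.*

**Proof:** Suppose that $R=2mL$ conflicts have been processed. The list $E_j$ has been thinned at most $R/(2^{j+1}s)$ times. In particular, only lists with $j<J$ have been thinned. Each thinning of $E_j$ changes $\psi$ by at most $2^{j+1}\gamma s$ almost everywhere. These changes add up to at most $J\gamma R=R/(16m)$.

Appending a conflict to $E_0$ multiplies $\mu(\mathcal C)$ by less than $1+\delta$. As in Claim 4, some $g_i$ separates at least $R/m$ conflicts. With Claim 5, this gives
$$-L+\frac Rm-\frac R{16m}\ \le\ \log\mu(\mathcal C)\ \le\ \frac{R\log e}{8m}+\frac R{16m}.$$
Hence $R<1.5\,mL$, a contradiction. $\square$

We can now state the result.

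**Theorem 3** *Functions of $m$ degree-$k$ concepts over $\{0,\dots,n\}^d$ are learnable deterministically with $O\big((P+m)D^2\log(Dn^k)\big)$ equivalence queries, in time $(mD)^{O(D)}(\log n)^{O(1)}$. The implied constants are absolute.*

**Proof:** Thinning happens only when the number of conflicts is a multiple of $2s$. Since $m$ divides $s$, it happens only between phases. Within a phase, $\mu$ therefore never decreases, and its total grows by a factor of at most $(1+\delta)^m<2$. By Claim 2, each phase has at most $P$ remote counterexamples. By (1) and Claim 7, there are at most $(P+m)(2L+1)$ queries.

To compute $\rho_\mu(x,z')$, cut the cube by the hyperplanes belonging to $x$, $z'$ and the points in the lists. Together with the facets of the cube, these are $t=O(sJ+D)$ hyperplanes, and they form $t^{O(D)}$ cells. On each cell $\psi$ is a constant integer, at most $2mL$. Coning recursively from a vertex divides a cell into at most $t^D$ simplices, whose volumes are given by determinants. So the distance can be computed exactly in time $t^{O(D)}(\log n)^{O(1)}$.

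Here $t=\mathrm{poly}(m,D,J)$. The inequality $J^p\le p!\,e^J$, together with $e^J=\mathrm{poly}(m,D,\log n)$, gives $t^{O(D)}\le(mD)^{O(D)}(\log n)^{O(1)}$. The same estimate covers the thinning steps. Finally, $P\le m^{O(D)}$ by Claim 1(a), so the number of queries and $|Z|$ are within the stated time bound as well. $\square$

**Corollary 4** *Functions of $m$ halfspaces over $\{0,\dots,n\}^d$ are learnable with $(cm)^d\log n$ queries, for an absolute constant $c$, in time $(md)^{O(d)}(\log n)^{O(1)}$. For fixed $d$ and $k$, functions of $m$ degree-$k$ concepts are learnable in polynomial time with $O(m^d\log n)$ queries.*

**Proof:** Apply Theorem 3. Use Claim 1(a) with $v=d$ for the first statement, and Claim 1(b) with $\beta=d$ for the second. $\square$

**Remark:** If $n\ge m$, axis-parallel halfspaces already form at least $(m/d)^d$ cells, and a single halfspace requires $\Omega(\log n)$ queries. So for $n\ge m\ge d^2$, the running time for halfspaces is bounded by one fixed polynomial in the optimal number of queries, in every dimension.

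## 5 Optimality of the Composition Theorem

With unlimited time, the costs of learning $f$ and of learning the $g_i$ add up. Indeed, suppose that $\mathcal C^m$ shatters a mistake tree of depth $t\ge q$. Add one bit per cell to the covering argument of [GGKM21]. This gives $2^t\le2^{\Pi_{\mathcal C}(m)}(et/q)^{qm}$, and so $t=O(\Pi_{\mathcal C}(m)+qm\log m)$.

We show that in polynomial time the costs can multiply. We make two assumptions. The first is the local pseudorandom generator assumption, in the form used by Daniely and Vardi [DV21].

**(A1)** For every constant $\theta>1$ there are a constant $\ell$ and a predicate $Q:\{0,1\}^\ell\to\{0,1\}$ with the following property. Let $G$ be a list of $M=\lfloor N^\theta\rfloor$ independent uniform $\ell$-tuples of distinct elements of $[N]$, and let $y\in\{0,1\}^N$ be uniform. Then every probabilistic polynomial-time algorithm, for all large $N$, has advantage at most $1/3$ in distinguishing $(G,(Q(y_I))_{I\in G})$ from $G$ together with $M$ uniform bits.

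**(A2)** There is a non-interactive commitment scheme that is perfectly binding, and hiding against polynomial-size circuits. This follows from one-to-one one-way functions secure against such circuits [G01, Section 4.4.1].

The construction has many levels, each with a fresh seed for the generator. A single concept learns one bit per level, while the composed target looks random on every level. Each point reveals the seeds of all earlier levels, and the commitments keep the class small. Examples that unlock other examples were used by Blum [Bl94]. Random constraint problems were used in [DLS13] to show that efficient learners need more data.

**Theorem 5** *Assume (A1) and (A2). Fix integers $\beta\ge2$ and $p\ge0$, and let $0<\varepsilon<1$. There are constants $c,\ell$ and classes $\mathcal C_N$, over strings of length $\mathrm{poly}(N)$, with the following properties.*

1. *$\Pi_{\mathcal C_N}(r)\le cr^\beta$ for all $r\ge1$.*
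2. *$\mathcal C_N$ is learnable by $\mathcal C_N$ in polynomial time with $q=N^p+\ell$ queries.*
3. *For $m=\ell N$, every polynomial-time learner for $\mathcal C_N^m$ has worst-case expected query complexity $\Omega(q\,m^{\beta-\varepsilon})$. This holds even for randomized learners whose hypotheses are arbitrary circuits.*

**Proof:** Take $\ell$, $Q$ and $M$ from (A1), with $\theta=\beta-\varepsilon$. Put $T=N^p$ and $K=\lceil\beta/\varepsilon\rceil$.

Call $G$ *sparse* if every set of $\beta$ elements of $[N]$ is contained in at most $K$ of its tuples. This can be checked in polynomial time. A random $G$ fails to be sparse with probability at most
$$N^\beta\big(M(\ell/N)^\beta\big)^{K+1}=O(N^{-\varepsilon}).$$

A *key* is a tuple $\kappa=(G,c_1,\dots,c_T)$, where $G$ is sparse and each $c_t$ is a string of the length of a commitment to $N$ bits. Let $y^t\in\{0,1\}^N$ be the unique string to which $c_t$ can be opened, or $0^N$ if there is none.

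A *point* is a tuple $(\kappa,t,I,o)$. Here $\kappa$ is a key, $t\in[T]$ is the *level*, $I$ is a tuple of $G$, and $o$ consists of valid openings of $c_1,\dots,c_{t-1}$. Points can be recognized in polynomial time.

The class $\mathcal C_N$ consists of the zero function and the functions $g_{\kappa,i,j,\tau}$, for all keys $\kappa$ and all $i\in[N]$, $j\in[\ell]$, $\tau\in[T+1]$. The function $g_{\kappa,i,j,\tau}$ equals 1 at $(\kappa',t,I,o)$ exactly when
$$\kappa'=\kappa,\qquad I_j=i,\qquad\text{and}\qquad \big(t=\tau,\ \text{ or }\ t<\tau\text{ and }y^t_i=1\big).$$
The following three claims give the three properties.

**Claim 8** *$\Pi_{\mathcal C_N}(r)\le1+3\cdot2^\ell(K+1)\,r^\beta$.*

**Proof:** A concept vanishes at all points whose key differs from its own. Since $r\mapsto r^\beta$ is superadditive, it suffices to show that $r$ concepts with a common key have at most $3\cdot2^\ell(K+1)r^\beta$ nonzero patterns.

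Call $(i,j)$ the *slot* of $g_{\kappa,i,j,\tau}$. Let $S$ be the set of slots that occur among the $r$ concepts. The *trace* of a tuple $I$ of $G$ is $S\cap\{(I_j,j):j\in[\ell]\}$. Points with empty trace give the zero pattern.

For a nonempty trace $V$, let $r_V$ be the number of concepts whose slot lies in $V$. At a point of level $t$ with trace $V$, the pattern is determined by at most $\ell$ bits $y_i^t$ and by the comparisons of $t$ with $r_V$ values of $\tau$. So $V$ contributes at most $2^\ell(2r_V+1)\le3\cdot2^\ell r_V$ patterns.

A fixed slot lies in at most $r^{\beta-1}$ traces of size at most $\beta$. It lies in at most $Kr^{\beta-1}$ larger traces, because choosing $\beta-1$ further slots of such a trace fixes $\beta$ distinct elements of its tuple. Hence $\sum_Vr_V\le(K+1)r^\beta$. $\square$

**Claim 9** *$\mathcal C_N$ is learnable by $\mathcal C_N$ in polynomial time with $T+\ell$ queries.*

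**Proof:** First ask the zero function. From then on, store a positive counterexample $(\kappa,\tau,I,o)$ and an index $j$, initially 1. Ask $g_{\kappa,I_j,j,\tau}$, which can be evaluated using $o$. A positive counterexample of level greater than $\tau$ replaces the stored one. Any other counterexample increases $j$ by 1.

Let the target be $g_{\kappa,i^*,j^*,\tau^*}$. The stored point has $I_{j^*}=i^*$. Also, either $\tau=\tau^*$, or $\tau<\tau^*$ and $y^\tau_{i^*}=1$. So when $j=j^*$, the hypothesis is correct on all levels up to $\tau$ and vanishes on higher levels. Thus $j$ never exceeds $j^*$. At most $T$ counterexamples set or raise $\tau$, and at most $\ell-1$ raise $j$. $\square$

**Claim 10** *For every polynomial-time learner for $\mathcal C_N^m$ and all large $N$, the worst-case expected number of queries exceeds $TM/20$.*

**Proof:** For a key $\kappa$, let
$$F_\kappa=Q\Big(\bigvee_{i}g_{\kappa,i,1,T+1},\ \dots,\ \bigvee_ig_{\kappa,i,\ell,T+1}\Big).$$
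Then $F_\kappa\in\mathcal C_N^m$ and $F_\kappa(\kappa,t,I,o)=Q(y^t_I)$.

Consider the following experiment. Given a sparse $G$, draw independent uniform seeds $y^1,\dots,y^T$ and commit to them, obtaining $\kappa$. Go through the levels in increasing order, and through the $M$ tuples on each level. Evaluate the learner's current hypothesis at the corresponding point. If it errs, return that point as a counterexample.

This is the beginning of a legal interaction with target $F_\kappa$. Suppose the claim fails for infinitely many $N$. For these $N$, a uniformly random level has at most $M/20$ errors in expectation. By Markov's inequality, it has at most $M/4$ errors with probability at least $4/5$.

We build a distinguisher with input $(G,b)$, where $b\in\{0,1\}^M$. It rejects if $G$ is not sparse. Otherwise it draws its own seeds and commitments, and a uniform level $t$. It runs the experiment through level $t$, except that it uses $b$ as the labels on level $t$. It accepts if that level has at most $M/4$ errors. If the learner ever fails to produce a hypothesis within its time bound, the zero function is used from then on.

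If $b$ is uniform, each label on level $t$ is independent of everything that precedes it, including the prediction. The number of errors is then binomial with parameters $M$ and $1/2$. So the acceptance probability is $o(1)$.

Now let $b=(Q(y_I))_{I\in G}$ for a uniform $y$. If $c_t$ were a commitment to $y$, in place of the independent seed $y^t$, the simulation would be exactly the experiment. Points of level at most $t$ contain no opening of $c_t$. By the hiding property, this replacement changes the acceptance probability by $o(1)$. So the distinguisher accepts with probability at least $4/5-o(1)$, which contradicts (A1). $\square$

Since $TM=\Omega(q\,m^{\beta-\varepsilon})$, the theorem follows. $\square$

**Remark:** Theorem 5 nearly matches the bound $O(q\,m^\beta\log m)$ of Corollary 2, even when $q$ is an arbitrarily large power of $m$. It does not show that the factor $\log m$ is necessary. It concerns the growth exponent $\beta$, and the dual VC-dimension of $\mathcal C_N$ may be a larger constant. It also leaves open whether $m^d\log n$ is optimal for halfspaces in polynomial time.

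## 6 Extensions

Like [BBK97] and [B98], Theorem 1 requires the hypotheses of $ALG$ to form a class of bounded dimension. This requirement can be exchanged for a consistency test. A *$(\mathcal C,\mathcal H)$-test* is a polynomial-time algorithm that accepts every labeled sample consistent with $\mathcal C$, and accepts only samples consistent with $\mathcal H$.

**Theorem 6** *Suppose that $\mathcal C$ is learnable with $q$ equivalence queries using arbitrary hypotheses, and that there is a $(\mathcal C,\mathcal H)$-test. Given an integer $P'\ge\max(P,m)$, one can learn $\mathcal C^m$ with $O(qP'\log P')$ queries, in time $(qP')^{O(u)}\,\mathrm{poly}(B)$.*

**Proof:** We modify the algorithm of Section 3. Let $\alpha=1/(16P')$. Every counterexample is now added to $Z$.

A copy is either *live* or *retired*. A live copy has a labeling $\sigma$ of the points of $Z$ that the test accepts, a run of $ALG$ with current hypothesis $h$, and a weight $w$. A retired copy keeps its last labeling and weight. Initially there is one live copy, of weight 1. Let $W$ be the total weight of all copies.

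A live copy *votes* $h(x)$ at $x$ if the test accepts $\sigma$ extended by $(x,h(x))$. For $z'\in Z$, let $\rho(x,z')$ be the total weight of the live copies that vote at $x$ for the value $1-\sigma(z')$, divided by $W$. Define the hypothesis, remote counterexamples, conflicts and phases as before, using $\rho$.

After every counterexample $z$, each live copy does the following.

1. It creates a new copy of weight $\alpha w$, with labeling $\sigma$ extended by $(z,1-h(z))$, and with a duplicate run that receives $z$ as a counterexample. This is skipped if the test rejects or the run fails.
2. If it votes at $z$, it adds its vote to $\sigma$. Otherwise it retires.
3. If $(z,z')$ is a conflict and the copy was counted in $\rho(z,z')$, it doubles its weight.

Weights never decrease. A remote counterexample multiplies $W$ by at most $1+\alpha$, and a conflict multiplies it by at most $1+\alpha+\delta$.

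We claim that each phase has at most $P'$ remote counterexamples. Otherwise let $z_1,\dots,z_r$ be the first $r=P'+1$ of them. Between the arrivals of $z_1$ and $z_r$ there are at most $2P'$ updates, of which fewer than $m$ are conflicts. So $W$ grows by a factor of at most $e^{2P'\alpha+m\delta}=e^{1/4}<2$.

After $z_r$ has been processed, choose for each copy a function in $\mathcal H$ that is consistent with its labeling. Define $\mu_t$ by placing on this function the weight that the copy had when $z_t$ arrived, or zero if the copy did not yet exist. All votes at $z_t$ were recorded, and labelings are only ever extended. Therefore $\rho_{\mu_t}(z_s,z_t)\ge\rho(z_t,z_s)\ge\delta$ for $s<t$, where $\rho$ is taken at the arrival of $z_t$. Claim 2 gives $r\le P$, a contradiction.

It follows that when $R$ conflicts have occurred, there have been at most $2P'(R/m+1)$ updates. Hence
$$\ln W\le\delta R+2P'\alpha\Big(\frac Rm+1\Big)=\frac R{4m}+\frac18.$$
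For each $i$, some live copy has the labeling $g_i|_Z$, because the test accepts this labeling and the corresponding run is legal. As in Claim 4, one of these copies has weight at least $2^{R/m}(\alpha/2)^q$. Comparing the two bounds gives $R/m=O(q\log P')$, and the query bound follows.

The live copies have distinct labelings, all consistent with $\mathcal H$, so there are at most $(|Z|+1)^u$ of them. Of the retired copies, only the total weight is stored. This gives the time bound. $\square$

Taking $\mathcal H=\mathcal C$, and taking $P'$ from Claim 1(a), gives the following.

**Corollary 7** *Let $\mathcal C$ have constant dual VC-dimension $v\ge1$ and a polynomial-time consistency problem. If $\mathcal C$ is learnable in polynomial time with $q$ equivalence queries, using any hypotheses, then $\mathcal C^m$ is learnable in polynomial time with $O(q\,m^v\log m)$ equivalence queries.*
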